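# The Stability Threshold of Optimal Nonlinear Filtering for Kinematic Systems with Infinite-Dimensional Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** An imaging sensor sees a moving object as a pattern translated across a noisy field. Linearizing this measurement gives a Riccati equation that converges at every positive signal-to-noise ratio. We determine when the true estimation error stays bounded. The state follows an observable linear model with all eigenvalues equal to one and nondegenerate Gaussian process noise. The pattern is known, localized and of finite Fisher information, and the measurement noise is a stationary Gaussian field, independent between frames. We prove that there is a critical signal-to-noise ratio $\lambda_c$. Above it, every error moment of the optimal filter is bounded. At it, the mean square error diverges. Below it, the filter is asymptotically no better than ignoring the measurements. The threshold is positive except for random walks in one or two dimensions. It never exceeds a number $\lambda_R$ computed from the linearized Riccati equation. When positive, it is comparable to $\lambda_R$ uniformly in the scale of the process noise, and $\lambda_c/\lambda_R\to D/(D+2)$ in the high-resolution limit, for an explicit integer $D$ determined by the kinematics.

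## I. Introduction

Cameras, radar and lidar produce so many samples per frame that it is natural to model a frame as a random field. Varley, Molloy and Nair [1] derived the optimal linear filter for a finite-dimensional state measured linearly through such a field in stationary noise. In their theory the sensor enters the Riccati equation through one matrix $S$, and stability follows from finite-dimensional stabilizability and detectability.

An image is seldom linear in the state. The camera in [1] is linearized before it is filtered, and nonlinear measurements are left there as an open direction. The basic nonlinearity is translation: the state decides where a pattern appears. Once the error exceeds the width of the pattern, linearization fails and the filter must search. Gaussian noise makes such losses inevitable, so stability depends on whether the search can outrun the growth of uncertainty.

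This article settles that question for kinematic models, such as the constant-velocity and constant-acceleration models. Detectability turns out to be insufficient as soon as the state contains a velocity. Nevertheless, the steady-state prediction covariance $P_\infty^-$ of the linearized filter gives a global guarantee. If $\lambda$ is the signal-to-noise ratio of one frame, then under the assumptions of Section III the optimal nonlinear filter is mean square stable whenever

$$\lambda>\log\det(I+SP_\infty^-).$$

### A. Literature Review

An extended Kalman filter for infinite-dimensional measurements is proposed in [2]. Error analyses for particular track-before-detect algorithms include [3], [4]. Phase transitions in path inference were found for road tracking in [5] and for detecting paths on graphs in [6].

Kim and Lamacraft [7] identified the tracking of a lattice random walk with a planted directed polymer. They gave numerical and heuristic evidence that the error is always bounded in one dimension, and anticipated a transition in three. Diffusing targets are studied further in the physics papers [8], [9].

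The closest rigorous results concern polymer partition functions, which play the role of our likelihood ratio. Comets and Yoshida [10] proved diffusive behavior in weak disorder, and Lacoin [11] gave a short proof. Lemma V.2 is a version of their result. Junk and Lacoin [12] proved, for lattice random walks in an independent environment, that the partition function begins to vanish and begins to vanish exponentially at the same critical point. Hong, Xiong and Xu [13] adapted that argument to continuous space.

From [12] we borrow the plan of stopping at a large likelihood ratio, concatenating such events, and scanning for them. Our localization argument is different. It must also localize velocities, which no single frame measures.

### B. Contributions

The first contribution is an all-or-nothing theorem for the optimal filter (Theorem V.1). Its mean square error is bounded exactly when $\lambda>\lambda_c$. The same number $\lambda_c$ is the threshold for detecting whether a target is present at all.

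The second is the location of this threshold (Theorem VI.1). We prove the Riccati criterion above and identify the models with $\lambda_c=0$. For every other kinematic model, the criterion is sharp up to a constant at all scales of the process noise, and we find the exact constant in the high-resolution limit.

To our knowledge, neither the stability theorem for models with velocity states nor the relation between the threshold and the Riccati equation has appeared before.

### C. Organization

Section II collects preliminary facts and Section III defines the model. Section IV describes the optimal filter and its likelihood ratio. Section V proves the stability theorem, Section VI locates the threshold, and Section VII gives examples.

## II. Preliminaries

A bar denotes the Fourier transform, $\bar f(\omega)=\int f(i)e^{-2\pi\mathrm j\omega\cdot i}di$. The positive constants $c,C$ may change from line to line.

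### A. Kinematic Pairs

Call $A\in\mathbb R^{n\times n}$, $H\in\mathbb R^{d\times n}$ a *kinematic pair* if $(A-I)^n=0$, $H$ has rank $d$, and $(A,H)$ is observable. Let $\nu$ be the size of the largest Jordan block of $A$. For $Q>0$ put $\Sigma_k=\sum_{j=0}^{k-1}A^jQ(A^j)^\top$.

The entries of $A^j$, $j\in\mathbb Z$, are polynomials in $j$ of degree less than $\nu$. This has three consequences.

* **(K1)** $\|A^j\|\le C(1+|j|)^{n-1}$.
* **(K2)** For distinct integers $j_1,\dots,j_n$, the map $y\mapsto(HA^{j_1}y,\dots,HA^{j_n}y)$ is injective. Indeed, a polynomial $HA^jy$ with $n$ zeros vanishes identically.
* **(K3)** Every eigenvalue of $H\Sigma_kH^\top$ is at least $ck$, and the largest is at least $ck^{2\nu-1}$.

For (K3), polynomials of bounded degree satisfy $\sum_{j<k}|p(j)|^2\ge ck|p(0)|^2$, so $\Sigma_k\ge ckI$. Also, $H(A-I)^{\nu-1}\ne0$ by observability.

**Definition II.1.** The *spreading dimension* $D$ is the degree of the polynomial $k\mapsto\det(H\Sigma_kH^\top)$.

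It does not depend on $Q$, and (K3) gives $D\ge d+2\nu-2$. If $A=I$, then $D=d=n$. Thus $D\le2$ exactly when $A=I$ and $n\le2$.

### B. Pair Integrals

For a finite measure $\rho$ on Euclidean space, write

$$\langle g,\rho\rangle=\iint g(x-x')\rho(dx)\rho(dx'),\qquad N(\rho)=\sum_\square\rho(\square)^2,$$

where $\square$ ranges over the unit lattice cubes. Call $g$ *cube-summable* if $\sum_\square\sup_\square|g|<\infty$. If $g$ is cube-summable and $f\ge0$ is continuous with $f(0)>0$, then

$$\langle|g|,\rho\rangle\le C_gN(\rho),\qquad N(\rho)\le C_f\langle f,\rho\rangle. \tag{1}$$

The first bound follows from $\sum_\square\rho(\square)\rho(\square+a)\le N(\rho)$ for lattice vectors $a$. For the second, subdivide the cubes until $f(x-x')\ge f(0)/2$ within each piece, and apply Cauchy–Schwarz.

### C. Gaussian Measures and Likelihood Ratios

Comparing densities gives, for $\Gamma>0$,

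$$\mathcal N(y,\Gamma)\ge2^{-n/2}e^{-y^\top\Gamma^{-1}y}\,\mathcal N(0,\Gamma/2). \tag{2}$$

We also use the martingale form of the Lebesgue decomposition. Suppose $W_k$ is the density of $\mathbb P$ with respect to $\mathbb P_\circ$ on the $k$th $\sigma$-field of a filtration. On the limiting $\sigma$-field, $\mathbb P\perp\mathbb P_\circ$ if and only if $W_k\to\infty$ $\mathbb P$-a.s. If instead $\mathbb P\ll\mathbb P_\circ$, then $W_k$ converges $\mathbb P$-a.s. to a finite positive limit.

## III. Problem Formulation and Assumptions

Consider the system

$$x_{k+1}=Ax_k+w_k,\qquad z_k(i)=\sqrt\lambda\,\psi(i-Hx_k)+v_k(i),\quad i\in\mathbb R^d, \tag{3}$$

with frames $z_1,z_2,\dots$ and a known pattern $\psi:\mathbb R^d\to\mathbb R^m$. This describes an object crossing a sensor's field, or a pinhole camera moving parallel to a patterned wall. The following assumptions hold throughout.

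**A1.** $(A,H)$ is a kinematic pair, $w_k\sim\mathcal N(0,Q)$ with $Q>0$, and $x_0\sim\mathcal N(0,P_0)$ with $P_0\ge0$. The variables $x_0,w_k,v_k$ are mutually independent.

**A2.** Each $v_k$ is a centered stationary Gaussian field with continuous integrable covariance $R$, and $\bar R>0$ almost everywhere. The pattern is continuous and integrable. The function $\bar K=\bar\psi^*\bar R^{-1}\bar\psi$ satisfies $\int\bar K=1$ and $\int|\omega|^2\bar K<\infty$.

**A3.** The inverse transform $K$ of $\bar K$ is cube-summable.

The function $K$ is the autocorrelation of the whitened pattern. It is even and positive definite, with $|K|\le K(0)=1$. This normalization makes $\lambda$ the signal-to-noise ratio of one frame.

Linearizing (3) at any point gives a measurement kernel $\gamma$ whose information matrix, in the sense of [1], is

$$S=\int\bar\gamma^*\bar R^{-1}\bar\gamma\,d\omega=\lambda H^\top JH,\qquad J=4\pi^2\int\omega\omega^\top\bar K\,d\omega>0.$$

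The pair $(A,S^{1/2})$ is observable for every $\lambda>0$. Hence the linearized prediction covariance converges [1], [14] to the stabilizing solution of

$$P_\infty^-=AP_\infty^-(I+SP_\infty^-)^{-1}A^\top+Q. \tag{4}$$

Our subject is the true optimal estimate $\hat x_k=\mathbb E[x_k\mid z_1,\dots,z_k]$ and its error covariance $P_k=\mathbb E(x_k-\hat x_k)(x_k-\hat x_k)^\top$. With no measurements, the error covariance would be $\Pi_k=\operatorname{Cov}(x_k)$.

## IV. The Optimal Filter and Its Likelihood Ratio

By the Cameron–Martin theorem, frame $k$ has as a sufficient statistic the matched filter output

$$\zeta_k(y)=\sqrt\lambda K(y-Hx_k)+\xi_k(y).$$

Here the $\xi_k$ are independent centered stationary Gaussian fields with covariance $K$. We work with these outputs and their filtration $\mathcal Z_k$.

Write $\mathbb P,\mathbb E$ for the model (3), and $\mathbb P_\circ,\mathbb E_\circ$ for the noise-only model $\zeta_k=\xi_k$. Absolute continuity and singularity of these two laws always refer to $\mathcal Z_\infty$.

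Let $\mathbb E'$ average over an independent copy $x'$ of the state process, and define

$$\ell_k(x)=e^{\sqrt\lambda\zeta_k(Hx)-\lambda/2},\qquad \rho_k(g)=\mathbb E'\Big[g(x_k')\prod_{j=1}^k\ell_j(x_j')\Big].$$

Then $W_k=\rho_k(1)$ is the likelihood ratio on $\mathcal Z_k$, and $\pi_k=\rho_k/W_k$ is the posterior law of $x_k$.

### A. The Detection Threshold

**Lemma IV.1.** For each $\lambda$, either $\mathbb P\ll\mathbb P_\circ$ or $\mathbb P\perp\mathbb P_\circ$, and the alternative does not depend on $P_0$. There is $\lambda_c\in[0,\infty]$ such that the first holds for $\lambda<\lambda_c$ and the second for $\lambda>\lambda_c$. The second holds whenever $\limsup_k k^{-1}\mathbb E\log W_k>0$.

*Proof.* Let $\mathbb P^x$ be the law of $\zeta$ given $x_0=x$. These laws are equivalent to each other and to $\mathbb P$, because the corresponding laws of $x_1$ are equivalent. So there is one $\mathbb P_\circ$-null set $E$ off which all of them are absolutely continuous.

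Translating frame $k$ by $HA^kx$, for every $k$, carries $\mathbb P^0$ to $\mathbb P^x$ and preserves $\mathbb P_\circ$. Hence the singular mass $\theta=\mathbb P^x(E)$ does not depend on $x$.

Given $\mathcal Z_k$, the law of the later frames $\zeta_{>k}$ is a mixture of the $\mathbb P^x$. Thus $\{\zeta_{>k}\in E\}$ is another $\mathbb P_\circ$-null set off which $\mathbb P$ is absolutely continuous, and it equals $\{\zeta\in E\}$ $\mathbb P$-a.s. It follows that $\mathbb P(\zeta\in E\mid\mathcal Z_k)=\theta$ for all $k$. Lévy's zero-one law gives $\theta\in\{0,1\}$.

For $\lambda'<\lambda$, replace $\zeta$ by $\sqrt{\lambda'/\lambda}\,\zeta+\sqrt{1-\lambda'/\lambda}\,\xi'$, with fresh noise $\xi'$. This produces the model at $\lambda'$ and preserves $\mathbb P_\circ$. So absolute continuity at $\lambda$ implies it at $\lambda'$.

Finally, $\mathbb EW_k=\mathbb E_\circ W_k^2\le e^{\lambda k}$, so $\mathbb P(\log W_k>t)\le e^{\lambda k-t}$. The variables $k^{-1}\log^+W_k$ are therefore uniformly integrable. Under absolute continuity they tend to zero a.s., and hence in mean. ∎

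### B. Moment Identities

Fix $\lambda>0$. The difference of two independent state processes has transition operator $\mathcal Pg(y)=\mathbb Eg(Ay+w-w')$. Put

$$V(y)=e^{\lambda K(Hy)}-1,\qquad\mathcal Tg=\mathcal P\big((1+V)g\big).$$

Since $\mathbb E_\circ\ell_k(x)\ell_k(x')=1+V(x-x')$, we have $\mathbb E_\circ[\langle g,\rho_{k+1}\rangle\mid\mathcal Z_k]=\langle\mathcal Tg,\rho_k\rangle$. For bounded $g$ and a bounded stopping time $\sigma$, this gives

$$\mathbb E_\circ\langle g,\rho_\sigma\rangle=\langle g,\rho_0\rangle+\mathbb E_\circ\sum_{k<\sigma}\langle\mathcal Tg-g,\rho_k\rangle. \tag{5}$$

In particular, $W_{k+1}-W_k$ has conditional variance $\langle\mathcal PV,\rho_k\rangle$ under $\mathbb P_\circ$. Let $\tau_u=\inf\{k:W_k\ge u\}$.

**Lemma IV.2.** There is $C$ such that, for every finite measure $\rho$,

$$\langle\mathcal P|V|,\rho\rangle\le C\langle\mathcal PV,\rho\rangle, \tag{6}$$

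and, for all $u\ge2$, $T\in\mathbb N$ and $\sigma=\tau_u\wedge T$,

$$\mathbb E_\circ W_\sigma^2\le Cu,\qquad\mathbb E_\circ W_\sigma^3\le Cu^2. \tag{7}$$

*Proof.* Let $U=e^{\lambda K}-1$. Let $\varphi$ be the density of $\mathcal N(0,2HQH^\top)$, and $\rho'$ the image of $\rho$ under $HA$. By (1), the left side of (6) equals $\langle|U|*\varphi,\rho'\rangle\le CN(\rho')$.

The function $U$ is positive definite and integrable, and $\bar U(0)>\lambda\int K\ge0$. Hence $\bar U\bar\varphi\ge\bar f$, where $f$ is a small multiple of a suitably dilated Fejér kernel. Therefore

$$\langle\mathcal PV,\rho\rangle=\langle U*\varphi,\rho'\rangle\ge\langle f,\rho'\rangle\ge cN(\rho'), \tag{8}$$

which proves (6).

Next put $\delta=W_{k+1}/W_k-1$ and condition on $\mathcal Z_k$. Then $\mathbb E_\circ\delta=0$ and $\mathbb E_\circ\delta^2=\langle\mathcal PV,\pi_k\rangle$. The third moment is the average of

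$$V_{12}V_{13}+V_{12}V_{23}+V_{13}V_{23}+V_{12}V_{13}V_{23},\qquad V_{ab}=V(x^a-x^b),$$

over three independent draws from the predicted law of $x_{k+1}$. Since $V$ is bounded, (6) gives $\mathbb E_\circ\delta^3\le C\mathbb E_\circ\delta^2$.

The conditional increment of $W^3$ is thus at most $CW_k$ times that of $W^2$. Summing over $k<\sigma$ gives $\mathbb E_\circ W_\sigma^3\le Cu\,\mathbb E_\circ W_\sigma^2$. Cauchy–Schwarz and $\mathbb E_\circ W_\sigma=1$ give $(\mathbb E_\circ W_\sigma^2)^2\le\mathbb E_\circ W_\sigma^3$. Together these prove (7). ∎

## V. Optimal Filter Stability

In this section we prove that the detection threshold also governs stability.

**Theorem V.1.** Under A1–A3, the number $\lambda_c$ of Lemma IV.1 has the following properties.

(a) If $\lambda>\lambda_c$, then $\sup_k\mathbb E|x_k-\hat x_k|^p<\infty$ for every $p\ge1$, and $P_k$ converges to a finite limit that does not depend on $P_0$.

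(b) If $\lambda<\lambda_c$, then

$$\sup_{|g|\le1}\mathbb E\big|\pi_k(g)-\mathbb Eg(x_k)\big|\to0,\qquad\Pi_k^{-1/2}P_k\Pi_k^{-1/2}\to I. \tag{9}$$

(c) If $\lambda=\lambda_c$, then $\operatorname{tr}P_k\to\infty$.

### A. Below the Threshold

**Lemma V.2.** If $\mathbb P\ll\mathbb P_\circ$, then (9) holds.

*Proof.* The case $\lambda=0$ is trivial. Otherwise, it suffices to treat $|g|\le1$ with $\mathbb Eg(x_k)=0$. For $j\le k$ let

$$M_j=\mathbb E'\Big[g(x_k')\prod_{t\le j}\ell_t(x_t')\Big].$$

This is a $\mathbb P_\circ$-martingale with $|M_j|\le W_j$ and $\mathbb E|\pi_k(g)|=\mathbb E_\circ|M_k|$. Its increments have conditional variance at most $\langle\mathcal P|V|,\rho_j\rangle$. By (6), for $l\le k$ and $\tau=\tau_u$,

$$\mathbb E_\circ|M_k|\le2\mathbb P(\tau<\infty)+C\big(\mathbb E_\circ W_{k\wedge\tau}^2-\mathbb E_\circ W_{l\wedge\tau}^2\big)^{1/2}+\mathbb E_\circ|M_l|.$$

The first term is small for large $u$, by absolute continuity. For fixed $u$, the second is small for large $l$, uniformly in $k$, because the second moments increase and are bounded by (7).

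The third term is at most $\mathbb E|\mathbb E[g(x_k)\mid x_l]|$. Now

$$A^{-k}x_k=A^{-l}x_l+\sum_{l<j\le k}A^{-j}w_{j-1}.$$

The smallest eigenvalue of the covariance of the sum diverges, by the argument for (K3) applied to $A^{-1}$. For fixed $l$, the conditional and unconditional laws of $x_k$ therefore merge in total variation. So the third term tends to zero uniformly in $g$.

Apply this conclusion to truncations of the coordinates of the standard normal vector $\Pi_k^{-1/2}x_k$. We obtain $\mathbb E|\Pi_k^{-1/2}\hat x_k|^2\to0$, which is the second claim. ∎

### B. Detection Forces Localization

In this subsection $P_0=Q/2$. A *probe* of level $u$ consists of a stopping time $\sigma$, bounded by some $T$, and a bounded $\mathcal Z_\sigma$-measurable vector $\hat y$. It *accepts* if $W_\sigma\ge u$. It *succeeds* if it accepts and $|x_\sigma-\hat y|\le\sqrt n$.

Call $\lambda>0$ *good* if there is $\alpha>0$ such that, for every large $u$, some probe of level $u$ succeeds with probability at least $\alpha$.

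**Lemma V.3.** With at most one exception, every $\lambda$ at which $\mathbb P\perp\mathbb P_\circ$ is good.

*Proof.* We use Nummelin's splitting [15]. By (2), $\mathcal P(y,\cdot)\ge s(y)\mu$, where

$$\mu=\mathcal N(0,Q),\qquad s(y)=2^{-n/2}e^{-(Ay)^\top Q^{-1}Ay/2}.$$

Lemma A.1 in the Appendix gives a bounded $h\ge1$ such that $\mathcal Th-h$ is at most a cube-summable function. By (5) and (1), every bounded stopping time satisfies

$$\mathbb E_\circ W_\sigma^2\le C+C\,\mathbb E_\circ\sum_{k<\sigma}\langle s,\rho_k\rangle. \tag{10}$$

Write $\mathcal Tg=\mathcal T_0g+s\,\mu_\lambda(g)$, where $\mu_\lambda=(1+V)\mu$ and $\mathcal T_0$ is a positive operator. Define

$$F(\lambda)=\sum_{k\ge0}\mu_\lambda(\mathcal T_0^ks).$$

To interpret $F$, start the difference chain from $\mu$. At state $y$, stop it with probability $s(y)$, and otherwise move it by the remaining part $\mathcal P(y,\cdot)-s(y)\mu$ of the kernel. Let $X$ be the sum of $K(Hy)$ over the visited states. Then

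$$F(\lambda)=\mathbb E[e^{\lambda X};\text{the chain stops}].$$

This chain does not depend on $\lambda$, and with positive probability it stops with $X\ne0$. So $F(0)\le1$, and $F$ is strictly convex where finite. Hence $F(\lambda)=1$ for at most one $\lambda>0$, which we exclude.

Suppose $F(\lambda)<1$. The initial difference has law $\mu\le e^\lambda\mu_\lambda$. Expanding the powers of $\mathcal T$ gives

$$\sum_k\mathbb E_\circ\langle s,\rho_k\rangle=\sum_k\mu(\mathcal T^ks)\le\frac{e^\lambda F}{1-F}.$$

By (10), $W$ is then bounded in $L^2(\mathbb P_\circ)$, which contradicts singularity.

Thus $F(\lambda)>1$. Choose a partial sum $G=\sum_{k<k_0}\mathcal T_0^ks$ with $\mu_\lambda(G)>1$. It satisfies

$$\mathcal TG-G\ge(\mu_\lambda(G)-1)s.$$

It also has Gaussian decay, since $A$ is invertible and $\mathcal T_0\le e^\lambda\mathcal P$. Applying (5) to $G$, and then (1) and (10), yields

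$$\mathbb E_\circ W_\sigma^2\le C+C\,\mathbb E_\circ N(\rho_\sigma). \tag{11}$$

Take $\sigma=\tau_u\wedge T$. By singularity, $\mathbb P(\tau_u\le T)\to1$ as $T\to\infty$. So the left side of (11), which equals $\mathbb EW_\sigma$, is at least $u/2$ for large $T$. On the other hand, (7) and $N(\pi_\sigma)\le1$ give

$$\mathbb E_\circ N(\rho_\sigma)=\mathbb E[W_\sigma N(\pi_\sigma)]\le Cu\,(\mathbb EN(\pi_\sigma))^{1/2}.$$

There is therefore $\alpha>0$ such that, for all large $u$ and then all large $T$,

$$\mathbb E\max_\square\pi_\sigma(\square)\ge\mathbb EN(\pi_\sigma)\ge3\alpha.$$

Let $\hat y$ be the center of a most probable cube. Take $T$ so large that the probe rejects with probability at most $\alpha$. Truncate $\hat y$ at a further cost of at most $\alpha$. The success probability is then at least $\alpha$. ∎

### C. Reacquiring a Lost Target

**Lemma V.4.** Let $\lambda$ be good and $p\ge1$. There is $\eta>0$ such that $\sup_k\mathbb E|x_k-\hat x_k|^p<\infty$ at every signal-to-noise ratio $\lambda'\in[\lambda-\eta,\lambda]$ and for every $P_0$.

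*Proof.* To *launch* a probe from a guess $a$ of $x_t$, skip frame $t+1$ and apply the probe to

$$\zeta_{t+1+j}(\,\cdot+HA^{j+1}a),\qquad j\ge1.$$

These fields follow our model with state $e_j=x_{t+1+j}-A^{j+1}a$. The probe returns the guess $A^{\sigma+1}a+\hat y$ of $x_{t+1+\sigma}$.

If $|x_t-a|\le\sqrt n$, then by (2) the law of $e_0$, given all states and frames up to time $t$, dominates $c_0\mathcal N(0,Q/2)$. Here $c_0>0$ depends only on $A$ and $Q$. Put $\alpha_1=c_0\alpha/2$. For a large radius $r$, set

$$L=\lfloor r^{1/(n+3)}\rfloor,\qquad l=\Big\lfloor\frac{\log L}{2\log(1/\alpha_1)}\Big\rfloor.$$

The ratio $l/\log r$ has a positive limit. We may therefore fix $u$ so large that $(e^{n\lambda}/u)^l\le r^{-2n-p-3}$ for all large $r$. Fix a probe of level $u$ with success probability at least $\alpha$.

The joint law of finitely many states and frames is continuous in the signal-to-noise ratio in total variation. Choose $\eta\in(0,\lambda)$ so that this same probe succeeds with probability at least $\alpha/2$ for all $\lambda'\in[\lambda-\eta,\lambda]$. From now on, constants may depend on the probe.

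> **Procedure 1: Reacquisition**
>
> Input: a radius $r$ with $|x_0|\le2r$, and frames $1,\dots,L$.
>
> 1. Consider each integer $0\le t\le L-l(T+1)$ and each $a\in\mathbb Z^n$ with $|a|\le r^2$.
> 2. Run $l$ probes in succession. Launch the first from $(t,a)$ and each later one from the preceding output.
> 3. Call $(t,a)$ *confirmed* if all $l$ probes accept.
>
> Output: $A^{L-t}a$ for the first confirmed pair, or $0$ if there is none.

We claim that, for large $r$ and uniformly over $|x_0|\le2r$, the output is within $r$ of $x_L$ except with probability $r^{-p-1}$. Let $E$ be the event that $|w_j|\le L$ for all $j<L$. The probability of its complement decays faster than any power of $r$.

*Some pair is confirmed.* Consider starting times that are multiples of $l(T+1)$, with $a$ the lattice point nearest to $x_t$. On $E$ these pairs are among those searched, by (K1). Given the past, all $l$ probes of such a run succeed with probability at least $\alpha_1^l\ge L^{-1/2}$. The probability that every such run fails is at most $\exp(-c\sqrt L/\log L)$.

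*No distant pair is confirmed.* Condition on a state trajectory in $E$, and suppose $|x_t-a|\ge L^3$. A run lasts $O(\log L)$ steps and $\hat y$ is bounded. So at each launch time $t'$ in the run, the state minus the guess equals

$$A^{t'-t}(x_t-a)+O(L\log^nL).$$

By (K1) its norm is at least $L^2$. By (K2), all but at most $n-1$ of the indices $1\le j\le T$ then satisfy $|He_j|\ge cL^2$.

The statistic $W_j$ computed by the probe is dominated by the nonnegative martingale

$$\mathbb E'\Big[\exp\Big(\lambda\sum_{b=1}^T|K(H(x_b'-e_b))|\Big)\prod_{b\le j}e^{\sqrt\lambda\tilde\xi_b(Hx_b')-\lambda/2}\Big],$$

where the $\tilde\xi_b$ are the translated noise fields. Since $K$ vanishes at infinity, its mean is at most $e^{(n-1)\lambda}+o(1)\le e^{n\lambda}$. By the maximal inequality, each probe accepts with conditional probability at most $e^{n\lambda}/u$. There are $O(r^{2n+1})$ pairs, so the probability of confirming any distant one is $O(r^{-p-2})$.

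If instead $|x_t-a|<L^3$, then on $E$ we have $|x_L-A^{L-t}a|\le CL^{n+2}\le r$. This proves the claim.

Now let $\beta_k(r)$ be the infimum of $\mathbb P(|x_k-y|>r)$ over $\mathcal Z_k$-measurable $y$. Recentering at an estimate of $x_{k-L}$ and applying Procedure 1 gives

$$\beta_k(r)\le\beta_{k-L}(2r)+r^{-p-1}\qquad(k\ge L,\ r\ge r_0).$$

For $k<L$ and large $r$, the Gaussian tail of $x_k$ gives $\beta_k(r)\le r^{-p-1}$ directly. Induction on $k$ yields $\beta_k(r)\le2r^{-p-1}$ for all $k$ and all $r\ge r_0$.

Let $\tilde x_k$ be a conditionally independent draw from $\pi_k$. Then $\mathbb P(|x_k-\tilde x_k|>2r)\le2\beta_k(r)$. By Jensen's inequality, $\mathbb E|x_k-\hat x_k|^p\le\mathbb E|x_k-\tilde x_k|^p\le C$. ∎

### D. Proof of Theorem V.1

Part (b) is Lemma V.2.

*Moments in (a).* By Lemma V.3 there is a good $\lambda'\in(\lambda_c,\lambda)$. Degrade the frames to $\lambda'$ as in Lemma IV.1, and apply Lemma V.4. The $L^p$ error of the conditional mean is at most twice that of any estimator, so all its error moments are bounded.

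*Convergence in (a).* Let $P_k^0$ be the error covariance when $x_0$ is known. Revealing $x_1$ shows that $P_{k+1}^0\ge P_k^0$, so $P_k^0$ converges. It remains to show that $P_k-P_k^0\to0$.

Let $\chi_k(x)$ be the law of $x_0$ given $\mathcal Z_k$ and $x_k=x$. It does not depend on frame $k$. For $k\ge1$, the mutual information $I(x_0;x_k,\zeta_{\le k})$ is finite and nonincreasing. Its decrement is the mean relative entropy of $\chi_k(x_k)$ with respect to $\chi_{k+1}(x_{k+1})$. By Pinsker's inequality,

$$\epsilon_k=\mathbb E\|\chi_k(x_k)-\chi_{k+1}(x_{k+1})\|_{\rm TV}\to0.$$

Let $o(y)>0$ be the mass common to $\mathcal N(0,Q)$ and $\mathcal N(Ay,Q)$. Couple the next states of $x_k$ and $\tilde x_k$ maximally. The triangle inequality gives

$$\mathbb E\big[o(x_k-\tilde x_k)\,\|\chi_k(x_k)-\chi_k(\tilde x_k)\|_{\rm TV}\big]\le2\epsilon_k.$$

Since $x_k-\tilde x_k$ is tight, $\mathbb E\|\chi_k(x_k)-\chi_k(\tilde x_k)\|_{\rm TV}\to0$. Thus $x_0$ and $x_k$ become conditionally independent given $\mathcal Z_k$, in mean total variation. With the bounded fourth moments, this gives $\mathbb E[x_k\mid x_0,\mathcal Z_k]-\hat x_k\to0$ in $L^2$. Hence $P_k-P_k^0\to0$.

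*Part (c).* This is trivial if $\lambda_c=0$. Otherwise, suppose $\operatorname{tr}P_k$ is bounded along a subsequence at $\lambda_c$. Lemmas V.2 and IV.1 then force singularity.

Replacing $P_0$ by $Q/2$ changes the law of $(x_k,\zeta_k)_{k\ge1}$ to an equivalent one. The errors of the original estimators remain tight along the subsequence. So $\mathbb E\max_\square\pi_k(\square)$ is bounded below along it, while $W_k\to\infty$.

Taking $\sigma=k$ large in the subsequence produces probes, as at the end of Lemma V.3. Thus $\lambda_c$ is good. Lemma V.4 then gives bounded mean square error slightly below $\lambda_c$, contradicting (b). ∎

## VI. Location of the Threshold

Let $\mathcal R(\lambda)=\log\det(I+SP_\infty^-)$, with $S$ and $P_\infty^-$ as in (4).

**Theorem VI.1.** Under A1–A3, the equation $\lambda=\mathcal R(\lambda)$ has exactly one positive root $\lambda_R$, and $\lambda>\mathcal R(\lambda)$ exactly when $\lambda>\lambda_R$. Moreover:

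(a) $\lambda_c\le\lambda_R$.

(b) $\lambda_c=0$ if and only if $D\le2$.

Suppose now that $D\ge3$ and $Q=qQ_1$, with $A,H,K,Q_1$ fixed.

(c) Both $\lambda_c$ and $\lambda_R$ lie between positive constant multiples of $\log(1+q^{1/(2\nu-1)})$, uniformly over $q>0$.

(d) As $q\to\infty$,

$$\lambda_c\sim\frac D{D+2}\,\lambda_R\sim\frac{dD}{D+2}\log q.$$

Multiplying $Q$ by $q$ is equivalent to shrinking both the pattern and the noise correlation length by the factor $\sqrt q$, at fixed $\lambda$. In this sense (d) is the high-resolution limit. Constants in this section do not depend on $q$ or $\lambda$ unless the argument fixes them.

### A. The Riccati Criterion

Put $\Gamma(\theta)=H(e^{\mathrm j\theta}I-A)^{-1}Q(e^{\mathrm j\theta}I-A)^{-*}H^\top$. The return-difference identity for (4) [14] gives, for $\theta\ne0$,

$$\det(I+\lambda J\Gamma(\theta))=\det(I+SP_\infty^-)\left|\frac{\det(e^{\mathrm j\theta}I-A_{\rm cl})}{\det(e^{\mathrm j\theta}I-A)}\right|^2,$$

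where $A_{\rm cl}$ is the stable closed-loop matrix. Both characteristic polynomials have their roots in the closed unit disc. Jensen's formula therefore yields

$$\mathcal R(\lambda)=\frac1{2\pi}\int_{-\pi}^\pi\log\det(I+\lambda J\Gamma(\theta))\,d\theta.$$

We have $cqI\le\Gamma(\theta)\le Cq|\theta|^{-2\nu}I$, and $\operatorname{tr}\Gamma$ is not integrable. So $\mathcal R$ is strictly concave, vanishes at $0$, and has infinite slope there. Also, $\mathcal R\le C(\lambda q)^{1/(2\nu)}$, and $\mathcal R=d\log(\lambda q)+O(1)$ for $\lambda q\ge1$. This proves the claims about the root, together with

$$\lambda_R\le Cq^{1/(2\nu-1)},\qquad\lambda_R\sim d\log q\quad(q\to\infty). \tag{12}$$

*Proof of (a).* Let $X=(x_1,\dots,x_k)$. Since $\mathbb E\log\ell_j(x_j)=\lambda/2$,

$$\mathbb E\log W_k=k\lambda/2-I(X;\zeta_{\le k}). \tag{13}$$

We show that linearization can only increase this information. This is an instance of the entropic Kneser–Poulsen principle [16].

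In orthonormal coordinates, the frames are a signal $\Phi_1(X)$ in standard Gaussian noise. The linearized measurements are equivalent to the signal $\Phi_0(X)=(S^{1/2}x_j)_{j\le k}$ in standard Gaussian noise. Since $2(1-K(y))\le y^\top Jy$,

$$\|\Phi_1(X)-\Phi_1(\tilde X)\|^2=\sum_j2\lambda\big(1-K(H(x_j-\tilde x_j))\big)\le\|\Phi_0(X)-\Phi_0(\tilde X)\|^2.$$

Keep finitely many coordinates of $\Phi_1$, which preserves this inequality. Observe $\sqrt t\,\Phi_1(X)$ and $\sqrt{1-t}\,\Phi_0(X)$ in independent standard noises.

In a Gaussian channel, the derivative of mutual information with respect to the signal-to-noise ratio is half the minimum mean square error [17]. The derivative in $t$ of the information about $X$ is therefore

$$\tfrac14\mathbb E\big[\|\Phi_1(X)-\Phi_1(\tilde X)\|^2-\|\Phi_0(X)-\Phi_0(\tilde X)\|^2\big]\le0,$$

where $\tilde X$ is a posterior draw. Letting the number of coordinates grow, we find that $I(X;\zeta_{\le k})$ is at most the information in the linear model.

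The latter is $\frac12\sum_{j\le k}\log\det(I+SP^{\rm lin}_{j|j-1})=k\mathcal R(\lambda)/2+o(k)$. By (13) and Lemma IV.1, $\lambda>\mathcal R(\lambda)$ implies singularity. ∎

### B. Positivity and Order of Magnitude

*Proof of (b) and (c).* Let $D\ge3$ and $a_j=\|\mathcal P^j|V|\|_\infty$. We have $|V(y)|\le(e^\lambda-1)|K(Hy)|$. A Gaussian law with covariance $\Gamma$ gives any unit cube mass at most $C\det(I+\Gamma)^{-1/2}$. Hence A3 and (K3) give

$$\sum_{j\ge1}a_j\le C(e^\lambda-1)\sum_{j\ge1}\det(I+H\Sigma_jH^\top)^{-1/2}\le C(e^\lambda-1)q^{-1/(2\nu-1)}. \tag{14}$$

For the last step, bound the summand by $(1+cqj^{2\nu-1})^{-1/2}$ if $\nu\ge2$. If $\nu=1$, then $d\ge3$ and the summand is at most $(1+cqj)^{-d/2}$.

Let $\Delta$ be the difference chain. Expanding the product gives

$$\mathbb E_\circ W_k^2=\mathbb E\prod_{j\le k}(1+V(\Delta_j))\le\sum_{l\ge0}\Big(\sum_ja_j\Big)^l.$$

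So absolute continuity holds when (14) is less than one, and

$$\lambda_c\ge\log(1+cq^{1/(2\nu-1)})>0.$$

With (a) and (12), this proves (c).

Now let $D\le2$, so that $A=I$ and $d\le2$. Suppose absolute continuity holds at some fixed $\lambda>0$. By (5) and (7), $\sum_k\langle\mathcal PV,\rho_k\rangle$ is $\mathbb P_\circ$-a.s. finite on each event $\{\tau_u=\infty\}$. It is therefore finite $\mathbb P_\circ$-a.s., and so $\mathbb P$-a.s.

Since $\inf_kW_k>0$ $\mathbb P$-a.s., (8) shows that $\sum_kN(\pi_k')<\infty$, where $\pi_k'$ is the posterior law of $Hx_k$. Choose an event of probability at least $3/4$ on which this sum is bounded.

By Markov's inequality, with probability at least $1/2$ the measure $\pi_k'$ gives mass at least $1/2$ to a ball of radius $C\sqrt k$. In that case $N(\pi_k')\ge c/k$. The expectation of the sum on the chosen event is thus at least $\sum_kc/(4k)=\infty$, a contradiction. ∎

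### C. The High-Resolution Limit

*Proof of the lower bound in (d).* We combine size-biasing, as in [18], with a fractional moment, as in [19]. Fix $\varepsilon\in(2/D,1)$ and let $\lambda\ge1$.

The variables $g_j=\xi_j(Hx_j)$ are independent standard normals, independent of the trajectory. Conditional on the trajectory and on $g$, the mean of $\ell_j(x')$ is $f_j(\kappa)$, where $\kappa=K(H(x'-x_j))$ and

$$f_j(\kappa)=\exp\big(\lambda\kappa+\sqrt\lambda\,\kappa g_j-\lambda\kappa^2/2\big).$$

By the mean value theorem, $f_j(\kappa)\le1+|\kappa|Y_j$, with

$$Y_j=(2\lambda+\sqrt\lambda|g_j|)\max_{|\kappa|\le1}f_j(\kappa).$$

The function $\log f_j$ is a parabola with second derivative $-\lambda$. So the maximum is attained within a factor $2$ on a grid of $O(\sqrt\lambda)$ points that includes $\pm1$. At each grid point,

$$\mathbb Ef_j(\kappa)^\varepsilon=e^{\lambda\varepsilon(\kappa-(1-\varepsilon)\kappa^2/2)}\le e^{\lambda\varepsilon(1+\varepsilon)/2}.$$

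Tilting by $f_j(\kappa)^\varepsilon$ shifts $g_j$ by at most $\sqrt\lambda$. Hence $\mathbb EY_j^\varepsilon\le C\lambda^2e^{\lambda\varepsilon(1+\varepsilon)/2}$.

Next, bounding the Gaussian density gives, for every $y$,

$$\mathbb E'\big[|K(Hx'_{t+j}-y)|\,\big|\,x_t'\big]\le b_j:=Cq^{-d/2}j^{-D/2}.$$

Expanding the product of the factors $1+|\kappa|Y_j$ now yields

$$\mathbb E[W_k\mid x,g]\le\sum_{l\ge0}\ \sum_{0=t_0<t_1<\dots<t_l}\ \prod_{a=1}^lY_{t_a}b_{t_a-t_{a-1}}.$$

By Jensen's inequality and subadditivity of $t\mapsto t^\varepsilon$,

$$\mathbb EW_k^\varepsilon\le\sum_{l\ge0}\Big(C\lambda^2e^{\lambda\varepsilon(1+\varepsilon)/2}q^{-d\varepsilon/2}\sum_{j\ge1}j^{-D\varepsilon/2}\Big)^l.$$

Take $\lambda=\beta d\log q$ with $0<\beta<1/(1+\varepsilon)$. For large $q$ the series converges, which excludes singularity. Letting $\varepsilon\downarrow2/D$ gives

$$\liminf_{q\to\infty}\frac{\lambda_c}{d\log q}\ge\frac D{D+2}.$$

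*Proof of the upper bound in (d).* We use only the rare frames in which the noise reinforces the target.

Fix $\kappa\in(0,1)$. Let $[y]$ denote rounding to a cubic grid fine enough that $K(y-[y])\ge\kappa$. This time put $g_t=\xi_t([Hx_t])$. These are again independent standard normals, independent of the trajectory.

For $b=1,\dots,B$, let $t_b$ maximize $g_t$ over the block $(2b-1)T<t\le2bT$, and put $y_b=[Hx_{t_b}]$. The times $t_b$ are uniform on their blocks and independent of the trajectory. Moreover,

$$\mathbb E\zeta_{t_b}(y_b)\ge\vartheta:=\kappa\sqrt\lambda+\mathbb E\max_{1\le t\le T}g_t.$$

Let $\mathsf p$ be the law of the discrete list $(t_b,y_b)_{b\le B}$, and let $\mathsf H$ be its entropy. Consider the statistic

$$\mathcal E=\sum_{(t',y')}\mathsf p(t',y')\prod_{b\le B}\exp\big(\vartheta\zeta_{t_b'}(y_b')-\vartheta^2/2\big).$$

It has $\mathbb E_\circ\mathcal E=1$, so Jensen's inequality gives $\mathbb E\log(\mathcal E/W_{2BT})\le0$. Keeping only the term of the true list gives

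$$\mathbb E\log W_{2BT}\ge B\vartheta^2/2-\mathsf H. \tag{15}$$

The times contribute $B\log T$ to $\mathsf H$. To bound the contribution of the positions, condition on the times and let $b>n$. On the interval $[t_{b-n},t_b]$, the position $Hx_t$ is a polynomial in $t$ of degree less than $n$, plus a Gaussian vector with covariance at most $H\Sigma_{(2n+1)T}H^\top$.

The selected times are at least $T$ apart. Lagrange extrapolation from $t_{b-n},\dots,t_{b-1}$ to $t_b$ therefore has bounded coefficients, and it reproduces the polynomial exactly. Applied to the preceding rounded positions, it predicts $y_b$ with a residual whose second-moment matrix is at most $C(I+H\Sigma_{(2n+1)T}H^\top)$.

Add an independent uniform variable on a grid cell and apply the Gaussian maximum entropy bound. For $q\ge1$, the conditional entropy of $y_b$ is at most $\frac d2\log q+\frac D2\log T+C_\kappa$. The first $n$ positions contribute a finite amount independent of $B$.

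By (15) and Lemma IV.1, singularity follows if

$$\vartheta^2>(D+2)\log T+d\log q+2C_\kappa.$$

Choose $T=\lceil e^{2\lambda/D^2}\rceil$. Since $\mathbb E\max_{t\le T}g_t\sim\sqrt{2\log T}$, as $\lambda\to\infty$ we have

$$\vartheta^2-(D+2)\log T=\lambda\Big[\Big(\kappa+\frac2D\Big)^2-\frac{2(D+2)}{D^2}+o(1)\Big].$$

At $\kappa=1$, the constant in brackets equals $(D+2)/D$. Given $\beta>D/(D+2)$, we may thus choose $\kappa$ so that $\lambda=\beta d\log q$ gives singularity for all large $q$. Together with the lower bound and (12), this proves (d). ∎

## VII. Examples and Comparisons

Take the squared exponential noise of [1], with length scale $\ell$, and a Gaussian spot $\psi(i)\propto e^{-|i|^2/(2b^2)}$ with $2b^2>\ell^2$. Then $K(y)=e^{-|y|^2/(2(2b^2-\ell^2))}$, and A2–A3 hold.

If each of the $d$ axes is a chain of $\nu$ integrators and $H$ reads the positions, then $D=d(2\nu-1)$. Table I lists the resulting thresholds.

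**Table I.** Thresholds given by Theorem VI.1.

| Motion model | $d$ | $D$ | $\lambda_c$ as $q\to0$ | $\lambda_c$ as $q\to\infty$ |
|---|---|---|---|---|
| Random walk | 1, 2 | 1, 2 | $0$ | $0$ |
| Random walk | 3 | 3 | order $q$ | $\sim\frac95\log q$ |
| Constant velocity | 1 | 3 | order $q^{1/3}$ | $\sim\frac35\log q$ |
| Constant velocity | 2 | 6 | order $q^{1/3}$ | $\sim\frac32\log q$ |
| Constant acceleration | 3 | 15 | order $q^{1/5}$ | $\sim\frac{45}{17}\log q$ |

In every row, the linearized model satisfies the stabilizability and detectability conditions of [1] for all $\lambda>0$. In every row but the first, no filter has bounded mean square error when $0<\lambda\le\lambda_c$. This includes extended Kalman filters and particle filters of any size.

The proof of (d) explains the factor $D/(D+2)$. The Riccati criterion asks a typical frame to supply enough evidence to resolve one step of motion. A filter can instead wait $T$ frames for a favorable noise fluctuation. Waiting gains about $\sqrt{2\lambda\log T}$ in log-likelihood and costs $\frac D2\log T$ in search volume. The best waiting time raises the usable evidence from $\lambda/2$ to $(1+2/D)\lambda/2$. The number $1+2/d$ also appears in [12], as the critical integrability exponent of the lattice polymer.

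## VIII. Conclusion

For a kinematic state that translates a known pattern in stationary Gaussian noise, bounded error and reliable detection begin at the same signal-to-noise ratio. Below that ratio, the measurements asymptotically remove no fraction of the prior covariance. The linearized Riccati equation converges on both sides of the transition, yet its solution bounds the threshold. When the threshold is positive, that solution also determines it to leading order at high resolution.

We have not decided whether reliable detection is possible exactly at $\lambda_c$. The proofs use translation invariance, so they do not cover a camera approaching the wall, for which the pattern dilates.

## Appendix: A Bounded Comparison Function

**Lemma A.1.** For each $\lambda>0$, there are a bounded function $h\ge1$ and a cube-summable function $g$ with $\mathcal Th\le h+g$.

*Proof.* If $A=I$, then $H$ is invertible, and we take $h=1$ and $g=\mathcal P|V|$.

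Otherwise $D\ge3$, and the numbers $a_j=\|\mathcal P^j|V|\|_\infty$ are summable by (14). Put $V_M=|V|\mathbf 1_{\{|y|>M\}}$ and define the positive bounded operator

$$\mathcal Gf=\sum_{j\ge1}\mathcal P^j(V_Mf).$$

Expand $\mathcal G^n1$ as a sum over $(j_1,\dots,j_n)$. Each term is at most $a_{j_1}\cdots a_{j_n}$. Each term is also at most

$$\sup_{|y|>M}\mathbb E\Big[\prod_{b=1}^n|V(\Delta_{t_b})|\ \Big|\ \Delta_0=y\Big],$$

where $\Delta$ is the difference chain, $t_1=0$ and $t_b=j_2+\dots+j_b$.

By (K2), at least one of the vectors $HA^{t_b}y$ has norm at least $c|y|$. Since $K$ vanishes at infinity, the supremum tends to zero as $M\to\infty$. Dominated convergence gives $\|\mathcal G^n1\|_\infty<1$ for large $M$.

For such $M$, the function $h=\sum_{l\ge0}\mathcal G^l1$ is bounded and satisfies $h=1+\mathcal Gh$. Hence $\mathcal Ph=h-\mathcal P(V_Mh)$, and

$$\mathcal Th\le\mathcal Ph+\mathcal P(|V|h)\le h+C\,\mathcal P\mathbf 1_{\{|y|\le M\}}.$$

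The last function has Gaussian decay because $A$ is invertible. ∎
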